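# Optimal Sample Complexity for Multi-task Learning of a Causal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a causal order shared by $K$ linear Gaussian structural equation models on $p$ variables. Suppose the noise variances are equal, each node has at most $r$ parents in the union graph, and the edge weights have magnitude at least $\beta\le1/4$. For $r\le p^{1/2-\varepsilon}$ and every $K$, we show that the minimax number of samples per task is of order

$$
r+\frac{\log p}{K\beta^4}+\frac r{\beta^2}\left(\frac{\log p}K+\sqrt{\frac{\log p}K}\right).
$$

The estimator that attains this rate needs no bound on the condition number and no knowledge of $r$, $\beta$ or the noise levels. The result replaces the polynomial dependence on $p$ in the theorem of Chen, Sun, Ellington, Xing and Song by a logarithmic one, and removes their restriction on $K$. For $K=1$, it closes the factor-$r$ gap in the order recovery bounds of Daskalakis, Kandiros and Yao. We also give a polynomial-time algorithm for well-conditioned models.

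## 1 Introduction

A causal order lists variables so that causes precede their effects. Once an order is known, learning a directed acyclic graph (DAG) reduces to regression. Data often come from many related populations, such as cell types or subjects, with few observations from each. The populations may share an order even though their edge weights differ.

Chen et al. [1] quantified the benefit of pooling such data through an $l_1/l_2$-penalized joint estimator. Their guarantee needs a total sample size polynomial in $p$, limits the number of tasks, and comes with no lower bound. The optimal rate has been open even for one task. Without a bound on the condition number, the best known upper and lower bounds for order recovery are $r\log(p/r)/\beta^4$ and $\log p/\beta^4$ [2].

In this paper, we determine the rate for every number of tasks. We show that:

- A greedy estimator based on centered logarithms of residual sums of squares attains the rate in the abstract. It applies under the assumptions of [1], and also to some families in which no task has equal variances.
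- No estimator does better when $r\le p^{1/2-\varepsilon}$. In particular, the single-task rate is $\log p/\beta^4+r\log p/\beta^2$.
- Given enough tasks, $r+1$ samples per task suffice. With $r$ samples per task, no number of tasks suffices.

Section 2 fixes the model, and Section 3 states and discusses the main results. Section 4 gives the polynomial-time algorithm. Section 5 reviews related work. All proofs are in the appendices.

## 2 Background

For $k\in[K]$, consider the linear structural equation model

$$
X^{(k)}=G^{(k)\top}X^{(k)}+W^{(k)},\qquad W^{(k)}\sim\mathcal N\big(0,\operatorname{diag}(\omega_1^{(k)},\dots,\omega_p^{(k)})\big),
$$

with positive noise variances and covariance matrix $\Sigma^{(k)}$. We observe independent matrices $\mathbf X^{(k)}\in\mathbb R^{n\times p}$ whose rows are i.i.d. copies of $X^{(k)}$.

**Causal order.** The union graph has edge set $S_0=\{(i,j):G^{(k)}_{ij}\ne0\text{ for some }k\}$. Write $\mathrm{pa}(j)$ for the parents of $j$ in this graph, and put $r_j=|\mathrm{pa}(j)|$, $r=\max_jr_j$ and $s_0=|S_0|$. We assume $s_0\ge1$. Let $\Pi_0$ be the set of permutations $\pi$ with $\pi(i)<\pi(j)$ for all $(i,j)\in S_0$.

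**Cover edges.** Write $l\preceq i$ if $l=i$ or the union graph has a directed path from $l$ to $i$. An edge $(i,j)$ is a *cover edge* if it is the only directed path from $i$ to $j$. In a DAG, the cover edges determine $\preceq$ and hence $\Pi_0$.

**Other orders.** For any permutation $\pi$, regressing each variable on its predecessors gives a model with the same distribution. Denote its noise variances by $\omega_j^{(k)}(\pi)$. Let $s$ and $d$ be the largest edge count and in-degree of the resulting union graph over all $\pi$. Then $s\ge s_0$ and $d\ge r$.

## 3 Joint estimation of multiple DAGs

Throughout, $C$ and $c$ are positive universal constants, $\delta\in(0,1)$ is a confidence parameter, and

$$
t=\log(p^3/\delta),\qquad L=\log(ep/r).
$$

### 3.1 Assumption

**Condition 3.1 (Consistent causal orders).** The union graph is acyclic.

We assume this condition everywhere. The signal is measured by the following quantity.

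**Definition 3.1 (Order gap).** Put

$$
\alpha_l=\frac1K\sum_k\log\omega_l^{(k)},\qquad
\alpha_{ij}=\frac1K\sum_k\log\Big(\omega_j^{(k)}+(G_{ij}^{(k)})^2\omega_i^{(k)}\Big).
$$

The *order gap* $\Delta$ is the minimum of $\alpha_{ij}-\alpha_l$ over all cover edges $(i,j)$ and all $l\preceq i$.

If each task has equal noise variances, at a level that may depend on the task, then

$$
\Delta=\min_{(i,j)\text{ cover}}\frac1K\sum_k\log\big(1+(G_{ij}^{(k)})^2\big). \tag{1}
$$

For comparison, we record the setting of [1].

**Condition 3.2 (Assumptions of [1]).**

- (a) Tasks $1,\dots,K'$ have equal noise variances, $\omega_j^{(k)}=\omega^{(k)}$.
- (b) All eigenvalues of all $\Sigma^{(k)}$ are at most $\Lambda_{\max}$.
- (c) For all $\pi\notin\Pi_0$, $\ \frac1{pK'}\sum_{k\le K'}\sum_j(\omega_j^{(k)}(\pi)-\omega^{(k)})^2>1/\eta_w$.
- (d) For all $k$ and $\pi$, $\ \sum_j\omega_j^{(k)}(\pi)\ge\sum_j\omega_j^{(k)}$.

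Put $\gamma_w=p/(2\Lambda_{\max}^2\eta_w)$. In this notation, Theorem 3.1 of [1] recovers the order when

$$
\frac{nK'^2}K\gtrsim\frac{s^2p\log p}{\gamma_w^2},\qquad n\gtrsim\log K+(d+1)\log p,\qquad K\lesssim p\log p. \tag{2}
$$

The constants there depend on $\Lambda_{\max}$ and on the size of the coefficients. The next lemma links the two measures of signal.

**Lemma 3.1.** Under Condition 3.2 (a)–(c), $\gamma_w<1$. The first $K'$ tasks on their own have the same set $\Pi_0$, and their order gap exceeds $\gamma_w$.

### 3.2 Centered log-residual joint estimator

For $j\notin S$ and $|S|<n$, let $\mathrm{RSS}^{(k)}_j(S)$ be the residual sum of squares from regressing $\mathbf X_j^{(k)}$ on $\mathbf X_S^{(k)}$. Let $\mu_\nu=\mathbb E\log\chi^2_\nu$. Put $x_m=t+m\log(ep/m)$, with $x_0=t$, and define

$$
\mathrm{pen}(m)=\frac2{n-m}\left(\sqrt{\frac{mx_m}K}+\frac{x_m}K\right),
$$

$$
F_j(S)=\frac1K\sum_k\log\mathrm{RSS}_j^{(k)}(S)-\mu_{n-|S|}+\mathrm{pen}(|S|). \tag{3}
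$$

The estimator starts from an empty list $A$. At each step it appends the node $j\notin A$ with the smallest value of

$$
\min_{S\subseteq A,\ |S|<n}F_j(S). \tag{4}
$$

The final list defines $\hat\pi$.

Fitting $m$ irrelevant variables lowers the log residual by about $m/n$ in every task, and averaging over tasks does not reduce this bias. The term $\mu_{n-m}$ removes it exactly. The penalty then has to cover only the fluctuations, so it tends to zero as $K$ grows.

### 3.3 Main result: causal order recovery

**Theorem 3.1 (Causal order recovery).** Suppose $\Delta\ge\gamma$ for some $\gamma\in(0,1]$. Then $\hat\pi\in\Pi_0$ with probability at least $1-\delta$ if

$$
n\ge2r+C\left[\frac t{K\gamma^2}+\frac r\gamma\left(\frac LK+\sqrt{\frac LK}\right)\right]. \tag{5}
$$

The same conclusion holds if $n\ge r+1$ and $K\ge Cr^2t/\gamma^2$.

**Corollary 3.1.** Under Condition 3.2 (a)–(c), apply the estimator to the first $K'$ tasks. If either sample size condition of Theorem 3.1 holds with $(K',\gamma_w)$ in place of $(K,\gamma)$, then with probability at least $1-\delta$ the output is a causal order for all $K$ tasks.

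**Comparison with Eq. (2).** Take $\delta=1/p$. By the AM–GM inequality, Corollary 3.1 applies whenever

$$
n\gtrsim r+\frac{r\log p}{K'\gamma_w^2}.
$$

The second term is smaller than the first requirement of (2) by a factor of order at least $spK/K'$. The first term replaces $\log K+(d+1)\log p$. There is no upper limit on $K$, Condition 3.2 (d) is not needed, and sparsity is required only of the true graph.

For example, consider a directed path with unit noise variances and weights $\pm1/4$. Eq. (2) requires $nK\gtrsim p^3\log p$, and therefore $n\gtrsim p^2$. Theorem 3.1 applies with $n=2$ and $K\asymp\log p$.

**Recovering non-identifiable DAGs.** Theorem 3.1 does not require any single task to have equal variances. For instance, $\Delta>0$ whenever the geometric mean of $\omega_j^{(1)},\dots,\omega_j^{(K)}$ is the same for all $j$.

When $K'<K$, Corollary 3.1 uses knowledge of which tasks have equal variances, whereas the estimator of [1] does not. Section 3.5 improves (2) without that knowledge.

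### 3.4 Matching lower bound

We use two classes of families. Both have unit noise variances and union in-degree at most $r$.

- In $\mathcal M_{\rm edge}$, every edge of $S_0$ has weight of magnitude at least $\beta$ in every task.
- In $\mathcal M_{\rm spec}$, this is required only of cover edges, and all eigenvalues of all $\Sigma^{(k)}$ lie in $[1/4,25]$.

For $\beta\le1$, Eq. (1) gives $\Delta\ge\beta^2/2$ on both classes.

**Theorem 3.2 (Lower bound).** Let $\beta,\delta\in(0,1/4]$ and $p\ge2r+4$. Suppose an estimator returns an element of $\Pi_0$ with probability at least $1-\delta$ on every member of a class $\mathcal M$.

(a) If $\mathcal M=\mathcal M_{\rm edge}$, then $n\ge r+1$.

(b) For either class, $n\ge c\log(p/\delta)/(K\beta^4)$.

(c) For either class, if $r\ge3$ and $L'=\log(1+p/r^2)$, then

$$
n\ge c\,\frac r{\beta^2}\left(\frac{L'}K+\sqrt{\frac{L'}K}\right).
$$

**Corollary 3.2 (Minimax rate).** Suppose in addition that $r\le p^{1/2-\varepsilon}$. For every $K\ge1$, the smallest $n$ at which such an estimator exists on $\mathcal M_{\rm edge}$ satisfies

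$$
n^*\asymp r+\frac{\log(p/\delta)}{K\beta^4}+\frac r{\beta^2}\left(\frac{\log p}K+\sqrt{\frac{\log p}K}\right),
$$

with constants depending only on $\varepsilon>0$.

**Effective sample size.** Fix $\delta$ and suppose $r\beta^2\ge1$. Up to $K\asymp\log p$, the sample size $n^*$ falls like $1/K$, as if all data came from one task. It then falls like $1/\sqrt K$ until $K\asymp\log p/\beta^4$. Beyond that point it stays of order $r$.

**Separate estimation.** For $K=1$, $\mathcal M_{\rm edge}$ is the class studied in [2], and the rate is $\log p/\beta^4+r\log p/\beta^2$. Neither of the bounds in [2] is tight in general. At $\beta^2\asymp r^{-1/2}$ they are of order $r\log p$ and $r^2\log p$, while the true rate is $r^{3/2}\log p$.

### 3.5 Unknown identifiable tasks and connection strengths

Suppose now that neither $K'$ nor the identities of the equal-variance tasks are known. Let $\bar\Lambda$ be any number, possibly random, with $\max_{j,k}\Sigma_{jj}^{(k)}\le\bar\Lambda\le4\Lambda_{\max}$. When $n\ge C\log(pK/\delta)$, the choice $\bar\Lambda=2\max_{j,k}\|\mathbf X_j^{(k)}\|^2/n$ qualifies with probability at least $1-\delta$, by Fact F.2. Define

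$$
\hat V_j(S)=\frac1K\sum_k\frac{\mathrm{RSS}_j^{(k)}(S)}{n-|S|},\qquad
\lambda(m)=8\bar\Lambda\left(\sqrt{\frac{mt}{nK}}+\frac{mt}{nK}\right).
$$

**Theorem 3.3 (Unknown identifiable tasks).** Minimize $\sum_j[\hat V_j(S_j)+\lambda(|S_j|)]$ over DAGs with parent sets $S_j$ of size at most $n/2$. Assume Condition 3.2, $n\ge2r$, and

$$
\frac{nK'^2}K\ge C\,\frac{s_0\min(s_0,p)\,t}{\gamma_w^2}. \tag{6}
$$

With probability at least $1-2\delta$, every topological order of the minimizer lies in $\Pi_0$.

At $\delta=1/p$, Eq. (6) improves the first requirement of (2) by a factor of order at least $p$. It also allows any $K$.

**Error of $\hat G^{(k)}$.** Suppose all eigenvalues lie in $[\Lambda_{\min},\Lambda_{\max}]$, and put $\kappa=\Lambda_{\max}/\Lambda_{\min}$. Given an estimated order, choose for each $j$ a set $S$ of at most $r$ predecessors minimizing

$$
\sum_k\mathrm{RSS}_j^{(k)}(S)+\lambda_0|S|,\qquad \lambda_0=2\Lambda_{\max}(2K+3t).
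$$

Let $\hat G^{(k)}$ collect the corresponding least squares coefficients.

**Proposition 3.1.** Let $n\ge C(rt+\log K)$. Outside an event of probability $2\delta$, whenever the estimated order lies in $\Pi_0$,

$$
\frac1K\sum_k\|\hat G^{(k)}-G^{(k)}\|_F^2\le32\kappa\,\frac{s_0}n\left(2+\frac{3t}K\right).
$$

This is the usual group-sparse regression rate [11]. For fixed $\kappa$, $\delta=1/p$ and $K\lesssim p\log p$, it improves the bound $s_0\sqrt{p\log p/(nK)}$ of [1, Theorem 3.1 (b)] by a factor of order at least $\sqrt n$.

## 4 Algorithm

The subset search in (4) takes exponential time. When the spectrum is bounded, we can replace it by a forward search with $R$ rounds. Split each task into two disjoint halves of $\lfloor n/2\rfloor$ rows.

**Algorithm 1 (Score of a node $j$ given the list $A$).** Start from $S=\emptyset$ and repeat the following steps $R$ times.

1. In each task $k$ and half $a\in\{1,2\}$, regress all columns on the columns in $S$.
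2. For $i\in A\setminus S$, let $\hat c^{[a]}_{ki}$ be the inner product of the residuals of columns $i$ and $j$, divided by $\lfloor n/2\rfloor-|S|$.
3. Compute $T_i=\frac1K\sum_k\hat c^{[1]}_{ki}\hat c^{[2]}_{ki}$. Add to $S$ the $r$ indices with the largest positive $T_i$, or all positive ones if there are fewer.

Return $F_j(S)$, computed on the full data.

**Theorem 4.1 (Polynomial-time recovery).** Suppose $\Delta\ge\gamma$ with $\gamma\in(0,1]$, and all eigenvalues lie in $[\Lambda_{\min},\Lambda_{\max}]$. Put $R=\lceil3\kappa\log(36\kappa/\gamma)\rceil$ and $M=Rr$, and use Algorithm 1 in place of (4). If

$$
n\ge C\left[Mt+\log K+\frac t{K\gamma^2}+\frac{\kappa^2M}\gamma\left(\frac tK+\sqrt{\frac tK}\right)\right], \tag{7}
$$

then the output lies in $\Pi_0$ with probability at least $1-2\delta$. The procedure uses $O(KnRMp^3)$ arithmetic operations.

For fixed $\kappa$, $\delta=1/p$ and $r\le p^{1/2-\varepsilon}$, the last two terms of (7) match Theorem 3.2 on $\mathcal M_{\rm spec}$ up to a factor $\log(e/\gamma)$. We do not claim that the term $Mt+\log K$ is necessary.

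## 5 Related work

**Single DAG estimation.** Identifiability under equal variances is due to Peters and Bühlmann [6]. We follow Chen, Drton and Wang [5] in selecting nodes by smallest conditional variance. Definition 3.1 is a task-averaged, logarithmic relative of the conditions in [5, 7]. Gao, Tai and Aragam [4] obtained the rate $r\log(p/r)$ for fixed signal strength and spectrum. Daskalakis, Kandiros and Yao [2] removed the spectral assumption and proved the single-task lower bound $\log p/\beta^4$. Theorem 3.2 (b) is a routine extension of that bound.

Shin et al. [3] observed that one-sided control of the scores suffices, a principle we also use. For one task with bounded spectrum, their polynomial-time hold-out method already achieves $\log p/\beta^4+r\log p/\beta^2$. Their bound grows with $\max_j\Sigma_{jj}/\lambda_{\min}(\Sigma)$. At $K=1$, our contribution is to remove this dependence and to prove the matching lower bound.

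**Multi-task learning.** The closest work is [1], whose model we adopt. Wang, Segarra and Uhler [9] study joint estimation through a union graph. Chang and Taskin [10] use differences between the graphs to narrow down a shared order. A requirement of order $r^2\log p/n^2$ on the number of tasks, analogous to our square-root term, appears in the support recovery problem of Ramesh, Murthy and Tyagi [12].

**Proof techniques.** Penalized log-residual criteria for unknown variance are studied in [15]. The variance-matched mixture in Theorem 3.2 (c) adapts the detection lower bounds of [13, 14]. We add task-dependent signs and embed the detection problem in the orientation of one edge. The trace inequality in Appendix D.2 follows [1, 8]. The contraction in Appendix E is the standard analysis of forward selection, as in [16].

## 6 Conclusion and discussion

We have determined the minimax sample complexity of recovering a shared causal order for every number of tasks, when $r\le p^{1/2-\varepsilon}$. The upper bound holds for all $r$, but the lower bound need not match it for denser graphs. Optimality is in terms of the edge strength $\beta$; the conversion from $\eta_w$ in Lemma 3.1 can be lossy. We do not know the optimal rate when the identifiable tasks are unknown, and we have not addressed the optimal rate for recovering all edges.

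## References

[1] X. Chen, H. Sun, C. Ellington, E. Xing, L. Song. Multi-task learning of order-consistent causal graphs. NeurIPS, 2021.

[2] C. Daskalakis, V. Kandiros, R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

[3] D. Shin, B. Kang, I. Lee, G. Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.

[4] M. Gao, W. M. Tai, B. Aragam. Optimal estimation of Gaussian DAG models. AISTATS, 2022.

[5] W. Chen, M. Drton, Y. S. Wang. On causal discovery with an equal-variance assumption. Biometrika, 2019.

[6] J. Peters, P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. Biometrika, 2014.

[7] G. Park. Identifiability of additive noise models using conditional variances. JMLR, 2020.

[8] S. van de Geer, P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. Ann. Statist., 2013.

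[9] Y. Wang, S. Segarra, C. Uhler. High-dimensional joint estimation of multiple directed Gaussian graphical models. Electron. J. Stat., 2020.

[10] H. Chang, F. Taskin. Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639, 2026.

[11] K. Lounici, M. Pontil, S. van de Geer, A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. Ann. Statist., 2011.

[12] L. Ramesh, C. Murthy, H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. arXiv:1912.11247, 2019.

[13] Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. Electron. J. Stat., 2010.

[14] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. Electron. J. Stat., 2012.

[15] Y. Baraud, C. Giraud, S. Huet. Gaussian model selection with an unknown variance. Ann. Statist., 2009.

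[16] A. Das, D. Kempe. Submodular meets spectral. ICML, 2011.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[18] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[19] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS, 1955.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

## A List of definitions and notations

1. A set $A$ is *ancestral* if it contains the parents of each of its nodes. A node $l\notin A$ is *available* if $\mathrm{pa}(l)\subseteq A$.
2. $N_i=\{l:i\not\preceq l\}$. This is the largest ancestral set that omits $i$.
3. $P_S$ is the projection onto the column space of $\mathbf X_S$, and $P_S^\perp=I-P_S$. Almost surely, $P_S$ has rank $|S|$ when $|S|\le n$.
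4. $\epsilon_\nu=\sqrt{12t/(K\nu)}+2t/(K\nu)$.
5. $\phi(z)=-z-\log(1-z)$. For $|z|<1$, $\phi(z)\le z^2/(2(1-|z|))$.

We omit the task index when working within one task. Facts F.1–F.4 are in Appendix F.

## B Details of Theorem 3.1: causal order recovery

### B.1 Proof of Theorem 3.1

**Proof outline.** A union bound on the scores over all regression sets would cost $r\log p/(K\gamma^2)$ samples. We avoid it by factoring the residual sum of squares of an unavailable node into two parts. The first is the squared norm of a noise vector that depends only on a cover edge, so it needs a union bound over at most $p^2$ objects. The second depends on the regression set, but it dominates a Beta variable with much smaller fluctuations.

**Detailed proof.** Work on the event of Lemma B.2. Let $A$ be ancestral, and let $j\notin A$ be unavailable. Take $i$ and $l$ from Lemma B.1 (a). For every $S\subseteq A$ with $|S|<n$,

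$$
F_j(S)\ge\alpha_{ij}-\epsilon_{n-1}\ge\alpha_l+\gamma-\epsilon_{n-1}.
$$

Appending an available node keeps $A$ ancestral. By induction, the output lies in $\Pi_0$ provided that, for every ancestral $A$,

$$
\text{every available node }l\text{ receives a score below }\alpha_l+\gamma-\epsilon_{n-1}. \tag{8}
$$

The variables $\mathrm{RSS}_l^{(k)}(\mathrm{pa}(l))/\omega_l^{(k)}$, $k\in[K]$, are independent $\chi^2_{n-r_l}$ variables. The function $\mathrm{pen}$ is increasing. So Lemma B.3 (a) gives, outside an event of probability $pe^{-t}$,

$$
F_l(\mathrm{pa}(l))\le\alpha_l+\epsilon_{n-r}+\mathrm{pen}(r)\quad\text{for all }l.
$$

Put $\nu=n-r$. Then (8) holds if $2\epsilon_\nu+\mathrm{pen}(r)<\gamma$. Since $x_r=t+rL$,

$$
2\epsilon_\nu+\mathrm{pen}(r)\le\sqrt{\frac{48t}{K\nu}}+\frac{6t}{K\nu}+\frac2\nu\sqrt{\frac{rt}K}+\frac{2r}\nu\left(\frac LK+\sqrt{\frac LK}\right).
$$

Under (5) we have $\nu\ge r$, so the third term is at most $2\sqrt{t/(K\nu)}$. Each of the four terms is then below $\gamma/4$ for large $C$. Under the alternative condition, the same follows from $\nu\ge1$ and $L\le t$.

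The total failure probability is at most $(p^2(p-1)+p)e^{-t}\le\delta$. ∎

### B.2 Key lemmas for proving Theorem 3.1

**Lemma B.1 (Cover edges).**

(a) Let $A$ be ancestral and $j\notin A$ unavailable. There are a cover edge $(i,j)$ with $A\subseteq N_i$ and an available node $l\preceq i$.

(b) For a cover edge $(i,j)$, $X_j$ is a linear function of $X_{N_i}$ plus $U=G_{ij}W_i+W_j$. The variable $U$ is independent of $X_{N_i}$.

*Proof.* (a) Choose $i$ to be $\preceq$-maximal in $\mathrm{pa}(j)\setminus A$. Since $A$ is ancestral, $A\subseteq N_i$. A second path from $i$ to $j$ would enter $j$ through a strict descendant of $i$. That node lies in $\mathrm{pa}(j)\setminus A$, contradicting maximality. For $l$, take a minimal element of $\{l:l\preceq i\}\setminus A$.

(b) The parents of $i$, and the parents of $j$ other than $i$, lie in $N_i$. Substitute the equation for $X_i$ into the equation for $X_j$. Independence holds because $X_{N_i}$ is a function of $W_{N_i}$ and $i,j\notin N_i$. ∎

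**Lemma B.2 (Uniform lower bound).** Let $n\ge2$. With probability at least $1-p^2(p-1)e^{-t}$, every cover edge $(i,j)$ and every $S\subseteq N_i$ with $|S|<n$ satisfy

$$
F_j(S)\ge\alpha_{ij}-\epsilon_{n-1}.
$$

*Proof.* Fix $(i,j)$ and condition on all the matrices $\mathbf X_{N_i}^{(k)}$. By Lemma B.1 (b), $\mathbf X_j^{(k)}=\mathbf b_k+\mathbf U_k$. Here the $\mathbf b_k$ are fixed, the $\mathbf U_k\sim\mathcal N(0,\tau_kI_n)$ are independent, and $\frac1K\sum_k\log\tau_k=\alpha_{ij}$. Thus

$$
\mathrm{RSS}_j^{(k)}(S)=\|P_S^\perp\mathbf b_k+P_S^\perp\mathbf U_k\|^2.
$$

Write $m=|S|$.

*Case $m\le1$.* By Fact F.3, $\mathrm{RSS}_j^{(k)}(S)/\tau_k$ stochastically dominates $\chi^2_{n-m}$, independently over $k$. Lemma B.3 (a) gives the claim for each such $S$ with failure probability $e^{-t}$. There are at most $p-1$ such sets.

*Case $m\ge2$.* Condition also on the norms $\|\mathbf U_k\|$. The directions $\mathbf U_k/\|\mathbf U_k\|$ remain independent and uniform on the sphere. The projection of one direction onto the $(n-m)$-dimensional range of $P_S^\perp$ has density proportional to

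$$
(1-\|y\|^2)^{(m-2)/2}\,\mathbf 1\{\|y\|<1\}.
$$

This density is nonincreasing in $\|y\|$ because $m\ge2$. By Fact F.3, the ratio $\mathrm{RSS}_j^{(k)}(S)/\|\mathbf U_k\|^2$ stochastically dominates $\mathrm{Beta}(\frac{n-m}2,\frac m2)$, whatever the value of $\mathbf b_k$. Lemma B.3 (b) gives

$$
\frac1K\sum_k\log\frac{\mathrm{RSS}_j^{(k)}(S)}{\|\mathbf U_k\|^2}\ge\mu_{n-m}-\mu_n-\mathrm{pen}(m)
$$

with failure probability $e^{-x_m}$. Summed over sets of size $m$, this is at most $\binom pme^{-x_m}\le e^{-t}$.

Outside one further event of probability $e^{-t}$, which does not depend on $S$,

$$
\frac1K\sum_k\log\|\mathbf U_k\|^2\ge\alpha_{ij}+\mu_n-\epsilon_n.
$$

Adding the last two displays proves the claim. The failure probability is at most $2pe^{-t}$ for each of at most $\binom p2$ cover edges. ∎

**Lemma B.3 (Concentration of logarithms).**

(a) The average of $K$ independent copies of $\log\chi^2_\nu$ exceeds $\mu_\nu+\epsilon_\nu$ with probability at most $e^{-t}$. The same bound holds for falling below $\mu_\nu-\epsilon_\nu$.

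(b) Let $0\le m<n$ and $B\sim\mathrm{Beta}(\frac{n-m}2,\frac m2)$, with $B=1$ if $m=0$. Then $\mathbb E\log B=\mu_{n-m}-\mu_n$. In each direction, the average of $K$ independent copies of $\log B$ deviates from this mean by more than

$$
\frac2{n-m}\left(\sqrt{\frac{\max(m,2)\,x}K}+\frac xK\right)
$$

with probability at most $e^{-x}$.

*Proof.* Let $\psi$ be the digamma function. For $|\lambda|<a$, the centered cumulant generating function of $-\log\chi^2_{2a}$ is

$$
\Phi_a(\lambda)=\log\Gamma(a-\lambda)-\log\Gamma(a)+\lambda\psi(a)=\sum_{i\ge0}\phi\Big(\frac\lambda{a+i}\Big).
$$

The last equality holds because both sides vanish to first order at $0$ and have second derivative $\sum_i(a+i-\lambda)^{-2}$.

(a) With $a=\nu/2$, we have $\sum_i(a+i)^{-2}\le a^{-1}+a^{-2}\le6/\nu$. Apply Fact F.1 to the sum of the $K$ copies, with variance factor $6K/\nu$ and scale $2/\nu$.

(b) Put $a=(n-m)/2$ and $b=m/2$. The product of $B$ and an independent $\chi_n^2$ variable is $\chi^2_{n-m}$. This gives the mean. It also shows that $-\log B$ has centered cumulant generating function

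$$
\Psi(b)=\Phi_a(\lambda)-\Phi_{a+b}(\lambda)=\sum_{i\ge0}[f(a+i)-f(a+b+i)],\qquad f(z)=\phi(\lambda/z).
$$

For $z>|\lambda|$, the derivative $f'(z)=-\lambda^2/(z^2(z-\lambda))$ is nonpositive and nondecreasing. Hence $\Psi$ is nondecreasing and concave in $b$. Also $\Psi(0)=0$, and $\Psi(1)=f(a)$ by telescoping. Therefore $\Psi(b)\le\max(b,1)\,\phi(\lambda/a)$. Apply Fact F.1 with variance factor $K\max(b,1)/a^2$ and scale $1/a$. ∎

## C Proof of Theorem 3.2: lower bound

Nodes not mentioned in a construction are isolated. Suppose two priors on $\mathcal M$ force opposite orientations of an edge between nodes $u$ and $v$. An estimator with error at most $1/4$ then implies that the two mixture distributions of the data are at total variation distance at least $1/2$.

### C.1 Proof of part (a)

Let $n\le r$. Take $r$ root nodes $Z$, and draw $\theta^{(k)}\sim\mathcal N(0,H^2I_r)$ independently over tasks. The first model is

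$$
X_u=\theta^\top Z+W_u,\qquad X_v=X_u+W_v.
$$

The second model exchanges $u$ and $v$. As $H\to\infty$, the prior probability of $\mathcal M_{\rm edge}$ tends to one.

In one task, put $\mathbf D=\mathbf X_v-\mathbf X_u$ and $\Gamma_H=I_n+H^2\mathbf Z\mathbf Z^\top$. The pair $(\mathbf Z,\mathbf D)$ has the same law under both mixtures, and this law does not depend on $H$. Given the pair, $\mathbf X_u$ is $\mathcal N(0,\Gamma_H)$ under the first mixture and $\mathcal N(-\mathbf D,\Gamma_H)$ under the second.

Since $n\le r$, the matrix $\mathbf Z\mathbf Z^\top$ is almost surely invertible, so $\mathbf D^\top\Gamma_H^{-1}\mathbf D\to0$. By dominated convergence, the total variation distance tends to zero for one task, and hence for $K$ tasks. The assumed estimator would keep it at least $1/2-o(1)$, a contradiction. ∎

### C.2 Proof of part (b)

Take $m=\lfloor p/2\rfloor$ disjoint edges of weight $\beta$, identical in all tasks, and call the law of the data $\mathbb P_0$. Let $\mathbb P_i$ be the law with edge $i$ reversed. These models lie in both classes.

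The two covariance matrices of a pair have determinant one. The product of one with the inverse of the other has trace $2+\beta^4$. Thus $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=nK\beta^4/2$.

Let $E_i$ be the event that the output is valid for model $i$. The events $E_0,\dots,E_m$ are disjoint. So some $i\ge1$ has $\mathbb P_0(E_i)\le\delta/m$, while $\mathbb P_i(E_i)\ge3/4$. By the data processing inequality,

$$
nK\beta^4/2\ge\tfrac34\log(m/\delta)-\log2\ge\tfrac14\log(m/\delta)\ge\tfrac18\log(p/\delta).\qquad∎
$$

### C.3 Proof of part (c)

Put $h=\lfloor(r-1)/2\rfloor$, $q=\lfloor(p-4)/h\rfloor$, $N=hq$ and $\rho=\beta^2/(1-\beta^2)$. Then $h\ge r/4$ and $q/(5h)\ge p/(5r^2)$. By concavity,

$$
L_0:=\log\big(1+q/(5h)\big)\ge L'/5.
$$

It therefore suffices to rule out

$$
a:=3n\beta^2/h\le\max\big(L_0/K,\sqrt{L_0/K}\big). \tag{9}
$$

Assume (9).

*(1) An auxiliary testing problem.* Split $[N]$ into $h$ blocks of size $q$. Choose one uniform index from each block to form a set $I$, shared by all tasks. Let $\theta^{(k)}$ be supported on $I$, with entries $\pm\sqrt{\rho/h}$. The signs are uniform and independent over indices and tasks. A sample from task $k$ is $(\xi,y_1,y_2)$, where

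$$
\xi\sim\mathcal N(0,I_N),\qquad y_1=\theta^{(k)\top}\xi+w_1,\qquad y_2=\beta y_1+w_2, \tag{10}
$$

and $w_1,w_2$ are independent standard normals. Let $\mathbb P_\to$ be the mixture law of all $nK$ samples. Let $\mathbb P_\leftarrow$ be the same law with $y_1$ and $y_2$ exchanged.

Define a reference law $\mathbb P_*$ by drawing $y_1\sim\mathcal N(0,1+\rho)$ independently of $\xi$ and keeping the equation for $y_2$. Then $\operatorname{Var}(y_2)=\beta^2(1+\rho)+1=1+\rho$. So $\mathbb P_*$ is invariant under the exchange, and

$$
\mathrm{TV}(\mathbb P_\to,\mathbb P_\leftarrow)\le2\,\mathrm{TV}(\mathbb P_\to,\mathbb P_*)\le\sqrt{\chi^2(\mathbb P_\to\|\mathbb P_*)}.
$$

*(2) The second moment.* The likelihood ratio $\ell_\theta$ of one sample depends only on $(\xi,y_1/\sqrt{1+\rho})$. Given $\theta$, this vector has covariance $I_{N+1}+A_\theta$. Here $A_\theta=(\theta e^\top+e\theta^\top)/\sqrt{1+\rho}$, the vector $e$ is the last coordinate vector, and $\|A_\theta\|=\beta$. Gaussian integration gives

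$$
\mathbb E_*[\ell_\theta\ell_{\theta'}]=\det(I_{N+1}-A_\theta A_{\theta'})^{-1/2}=(1-z)^{-1},\qquad z=\frac{\theta^\top\theta'}{1+\rho}.
$$

Take two independent draws from the prior, and put $J=|I\cap I'|\sim\mathrm{Bin}(h,1/q)$. Given $I$ and $I'$, the values of $z$ in different tasks are independent. Each is $\beta^2/h$ times a sum of $J$ independent signs.

Let $\zeta=\operatorname{artanh}z$. Then $(1-z)^{-1}=e^\zeta\cosh\zeta$, and $|\zeta|\le\frac32|z|$ because $|z|\le\beta^2$. The variable $\zeta$ is symmetric, and $\cosh^n\zeta\le\cosh(n\zeta)$. Averaging over the signs gives

$$
\mathbb E(1-z)^{-n}=\mathbb E[\cosh(n\zeta)\cosh^n\zeta]\le\mathbb E\cosh(2n\zeta)\le\mathbb E\cosh(3nz)=(\cosh a)^J.
$$

Consequently,

$$
1+\chi^2(\mathbb P_\to\|\mathbb P_*)\le\mathbb E(\cosh a)^{KJ}\le\exp\Big(\frac hq\big((\cosh a)^K-1\big)\Big).
$$

Since $\log\cosh a\le\min(a,a^2)$, Eq. (9) implies $(\cosh a)^K\le e^{L_0}$. Hence $\chi^2\le e^{1/5}-1<1/4$, and $\mathrm{TV}(\mathbb P_\to,\mathbb P_\leftarrow)<1/2$.

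*(3) Embedding in $\mathcal M_{\rm spec}$.* Take a chain $Z_0=W_0$ and $Z_i=\beta Z_{i-1}+W_i$ for $1\le i\le N+1$. In (10), use $\xi_i=Z_i-\beta Z_{i-1}=W_i$. Set

$$
X_u=y_1+\beta Z_{N+1},\qquad X_v=y_2+\beta Z_{N+1}.
$$

Under $\mathbb P_\to$, the structural equations are

$$
X_u=\beta Z_{N+1}+\sum_{i\in I}\theta_i(Z_i-\beta Z_{i-1})+w_1,\qquad
X_v=\beta X_u+\beta(1-\beta)Z_{N+1}+w_2.
$$

Under $\mathbb P_\leftarrow$, the roles of $u$ and $v$ are exchanged.

The union in-degree is at most $2h+1\le r$. The cover edges form the path $Z_0\to\dots\to Z_{N+1}\to u\to v$, and all have weight $\beta$. Splitting $G$ into this path, the extra edge into $v$, and the extra edges into $u$ gives

$$
\|G\|\le\beta+\beta(1-\beta)+(1+\beta)\sqrt\rho<4/5.
$$

So all covariance eigenvalues lie in $[1/4,25]$.

Under both hypotheses, the data are the same fixed function of $(\xi,y_1,y_2)$ and of independent standard normals. The two mixtures are therefore at distance less than $1/2$, a contradiction.

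*(4) Embedding in $\mathcal M_{\rm edge}$.* Now take $Z_i=HZ_{i-1}+W_i$ with $H$ large. In the equation for $y_1$, replace $\xi_i$ by

$$
\xi_i^H=H^{i-N-1}Z_{N+1}-HZ_{i-1}=\sum_{l=i}^{N+1}H^{i-l}W_l.
$$

Set $X_u=y_1+Z_{N+1}$ and $X_v=y_2+Z_{N+1}$. The structural equations become

$$
X_u=\Big(1+\sum_{i\in I}\theta_iH^{i-N-1}\Big)Z_{N+1}-H\sum_{i\in I}\theta_iZ_{i-1}+w_1,\qquad
X_v=\beta X_u+(1-\beta)Z_{N+1}+w_2.
$$

The in-degree is at most $h+1\le r$. For large $H$, every edge weight has magnitude at least $\beta$.

Under both hypotheses, the data are the same function of $(W_0,\dots,W_{N+1},y_1,y_2)$ and the isolated nodes. The joint law of these variables over all samples is a finite mixture of nondegenerate Gaussians. Since $\xi_i^H\to W_i$, it converges in total variation to the corresponding law in step (3). For large $H$ the distance is again below $1/2$, a contradiction. ∎

### C.4 Proof of Corollary 3.2

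The upper bound is Theorem 3.1 with $\gamma=\beta^2/2$. For $r\ge3$, the lower bound follows from Theorem 3.2 and $L'\ge2\varepsilon\log p$. For $r\le2$, the last term of the rate is $O(1+\log p/(K\beta^4))$, so parts (a) and (b) suffice. ∎

## D Proofs for the setting of Condition 3.2

### D.1 Proof of Lemma 3.1 and Corollary 3.1

Fix a cover edge $(i,j)$. The sets $N_i$, $N_i\cup\{i\}$ and $N_i\cup\{i,j\}$ are ancestral. So some valid order begins with $N_i$, followed by $i$ and then $j$. Exchange $i$ and $j$ to obtain $\pi\notin\Pi_0$.

In a task $k\le K'$, write $g_k=G_{ij}^{(k)}$. Only two conditional variances change:

$$
\omega_j^{(k)}(\pi)=\omega^{(k)}(1+g_k^2),\qquad\omega_i^{(k)}(\pi)=\omega^{(k)}/(1+g_k^2).
$$

The first is at most $\Lambda_{\max}$, so both changes have magnitude at most $\Lambda_{\max}g_k^2/(1+g_k^2)$. Condition 3.2 (c) gives

$$
\gamma_w<\frac1{K'}\sum_{k\le K'}\Big(\frac{g_k^2}{1+g_k^2}\Big)^2\le\min\Big\{1,\ \frac1{K'}\sum_{k\le K'}\log(1+g_k^2)\Big\}.
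$$

In particular, every cover edge appears in one of the first $K'$ tasks. Their union graph therefore has the same cover edges and the same valid orders as $S_0$. Eq. (1) proves the lemma. That union graph has in-degree at most $r$, and the requirements of Theorem 3.1 increase with $r$. The corollary follows. ∎

### D.2 Proof of Theorem 3.3

*(1) Population gap.* Fix $\pi\notin\Pi_0$ and a task $k\le K'$, and put $z_j=\omega_j(\pi)/\omega$. The product of the conditional variances is $\det\Sigma$ for every order, so $\sum_j\log z_j=0$. Using $z-1-\log z\ge(z-1)^2/(2\max(z,1))$,

$$
\sum_j(\omega_j(\pi)-\omega)=\omega\sum_j(z_j-1-\log z_j)\ge\frac1{2\Lambda_{\max}}\sum_j(\omega_j(\pi)-\omega)^2.
$$

Conditions 3.2 (c) and (d) now give

$$
\frac1K\sum_{k\le K}\sum_j\big(\omega_j^{(k)}(\pi)-\omega_j^{(k)}\big)>\Lambda_{\max}\gamma_wK'/K. \tag{11}
$$

*(2) Sampling error.* Let $V_j(S)=\frac1K\sum_k\operatorname{Var}(X_j^{(k)}\mid X_S^{(k)})$ and $e_j(S)=\hat V_j(S)-V_j(S)$. Each residual sum of squares is the conditional variance times a $\chi^2_{n-|S|}$ variable. Apply Fact F.2 with $x=\max(|S|,1)\,t$. For all $j$ and all $|S|\le n/2$,

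$$
|e_j(S)|\le\tfrac12\lambda(\max(|S|,1)).
$$

The failure probability is at most $2p\big(e^{-t}+\sum_{m\ge1}\binom{p-1}me^{-mt}\big)\le4p^2e^{-t}\le2\delta$.

It follows that $|e_j(S)-e_j(S')|\le\lambda(|S|)+\lambda(|S'|)$ for all such $S$ and $S'$. When both sets are empty, both sides are zero.

*(3) Comparison.* Let $(\hat S_j)$ be the minimizer and $\pi$ one of its topological orders. The true union graph is feasible because $n\ge2r$. Conditioning on more variables reduces the variance, so optimality and step (2) give

$$
\frac1K\sum_{k,j}\big(\omega_j^{(k)}(\pi)-\omega_j^{(k)}\big)\le\sum_j\big[V_j(\hat S_j)-V_j(\mathrm{pa}(j))\big]\le2\sum_j\lambda(r_j).
$$

Put $y^2=s_0\min(s_0,p)\,t/(nK)$. At most $\min(s_0,p)$ of the $r_j$ are nonzero. By Cauchy–Schwarz, the right side is at most $64\Lambda_{\max}(y+y^2)$. Under (6), this contradicts (11) unless $\pi\in\Pi_0$. ∎

### D.3 Proof of Proposition 3.1

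For $T\subseteq N_j$, the noise $\mathbf W_j$ is independent of $\mathbf X_T$. Fact F.2 with $x=|T|t$ and a union bound show that, with probability at least $1-\delta$,

$$
\sum_k\|P_T\mathbf W_j^{(k)}\|^2\le\lambda_0|T|/2\quad\text{for all }j\text{ and all }T\subseteq N_j.
$$

Suppose the order is valid, and let $\hat S$ be the set selected for $j$. Then $T=\hat S\cup\mathrm{pa}(j)$ lies in $N_j$. Put $E_j=\sum_k\|\mathbf X^{(k)}(\hat G^{(k)}_{\cdot j}-G^{(k)}_{\cdot j})\|^2$. Comparing with the true coefficients gives

$$
E_j+\lambda_0|\hat S|\le2\sqrt{E_j\lambda_0|T|/2}+\lambda_0r_j\le E_j/2+\lambda_0(|\hat S|+2r_j).
$$

So $E_j\le4\lambda_0r_j$.

By Fact F.4 and a union bound, with probability at least $1-\delta$, we have $\|\mathbf X^{(k)}z\|^2\ge n\Lambda_{\min}\|z\|^2/4$ for all $k$ and all $2r$-sparse $z$. Summing over $j$ bounds the average squared error by $16\lambda_0s_0/(nK\Lambda_{\min})$, as claimed. ∎

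## E Proof of Theorem 4.1

Rescaling all the data does not change the output, so take $\Lambda_{\max}=1$. All conditional covariance matrices then have eigenvalues in $[1/\kappa,1]$. Put

$$
x=3Mt,\qquad e_*=\frac1n\left(\frac xK+\sqrt{\frac{Mx}K}\right).
$$

By (7), $n$ exceeds a large multiple of $x+\log K$. By Fact F.2, any $K$ chi-squared variables with at least $n/4$ degrees of freedom are then all within a factor two of their means, except with probability $e^{-x}$.

*(1) Accuracy of the search statistic.* Fix $j$ and disjoint sets $S,B$ omitting $j$, with $|S|\le M$ and $|B|\le r$. Let $c_k=\operatorname{Cov}(X_B^{(k)},X_j^{(k)}\mid X_S^{(k)})$. Stack these vectors into $\mathbf c$, stack their two estimates into $\hat{\mathbf c}^{[1]}$ and $\hat{\mathbf c}^{[2]}$, and put $D(B)=\|\mathbf c\|^2/K$.

In each half and task, express the residuals in an orthonormal basis of the complement of the columns in $S$. They become $\nu=\lfloor n/2\rfloor-|S|\ge n/4$ independent samples from the centered conditional Gaussian law.

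A product of two centered jointly Gaussian variables has the form $w_1g_1^2+w_2g_2^2$ with $g_1,g_2$ independent standard normals. Here $|w_1|+|w_2|$ is the product of the two standard deviations. Since $x\le\nu$, Fact F.2 shows that any fixed $\mathbf z$ satisfies

$$
|\langle\mathbf z,\hat{\mathbf c}^{[a]}-\mathbf c\rangle|\le4\|\mathbf z\|\sqrt{x/\nu} \tag{12}
$$

except with probability $2e^{-x}$.

Next, let $\eta\in\mathbb R^\nu$ be the residual of column $j$ in the first half of task $k$, and let $\tau\le1$ be the variance of its entries. Given $\eta$, the estimate of $c_k$ is Gaussian with mean $c_k\|\eta\|^2/(\nu\tau)$ and covariance at most $(\|\eta\|^2/\nu^2)I$. Hence, except with probability $2e^{-x}$,

$$
\|\hat{\mathbf c}^{[1]}\|\le2\|\mathbf c\|+\sqrt{(4Kr+6x)/\nu}.
$$

Apply (12) to the first half with $\mathbf z=\mathbf c$. Apply it to the independent second half with $\mathbf z=\hat{\mathbf c}^{[1]}$. By the AM–GM inequality,

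$$
\Big|\sum_{i\in B}T_i-D(B)\Big|\le\frac4K\sqrt{\frac x\nu}\big(\|\mathbf c\|+\|\hat{\mathbf c}^{[1]}\|\big)\le\tfrac12D(B)+Ce_*. \tag{13}
$$

There are at most $p^{3M}$ triples $(j,S,B)$. So (13) holds for all of them except with probability $6p^{3M}e^{-x}$.

*(2) Contraction.* Let $A$ be ancestral and $l$ available. For $S\subseteq N_l$, put

$$
\mathcal E_k(S)=\operatorname{Var}(X_l^{(k)}\mid X_S^{(k)})-\omega_l^{(k)},\qquad\mathcal E(S)=\frac1K\sum_k\mathcal E_k(S).
$$

The Gaussian conditioning formula gives

$$
D(B)\le\mathcal E(S)-\mathcal E(S\cup B)\le\kappa D(B).
$$

For $B^*=\mathrm{pa}(l)\setminus S$ we have $\mathcal E(S\cup B^*)=0$, so $D(B^*)\ge\mathcal E(S)/\kappa$.

The set $B$ chosen by the algorithm maximizes $\sum_{i\in B}T_i$ among subsets of $A\setminus S$ of size at most $r$, and $B^*$ is one of these. By (13), $D(B)\ge D(B^*)/3-Ce_*$. Thus

$$
\mathcal E(S\cup B)\le\Big(1-\frac1{3\kappa}\Big)\mathcal E(S)+Ce_*.
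$$

Since $\mathcal E(\emptyset)\le1$, the final set satisfies

$$
\mathcal E(S)\le e^{-R/(3\kappa)}+C\kappa e_*\le\frac\gamma{36\kappa}+C\kappa e_*. \tag{14}
$$

*(3) The score of the selected set.* Fix $l$ and $S\subseteq N_l$ with $m=|S|\le M$. In task $k$, write $\mathbf X_l=\mathbf X_Sb+\mathbf Y+\mathbf W_l$. Here $\mathbf Y\sim\mathcal N(0,\mathcal E_k(S)I_n)$, and $\mathbf X_S$, $\mathbf Y$, $\mathbf W_l$ are independent. From $\log(1+z)\le z$,

$$
\log\mathrm{RSS}_l(S)\le\log\|\mathbf W_l\|^2+\log\frac{\|P_S^\perp\mathbf W_l\|^2}{\|\mathbf W_l\|^2}+\frac{\|\mathbf Y\|^2}{\|P_S^\perp\mathbf W_l\|^2}+\frac{2\langle P_S^\perp\mathbf W_l,\mathbf Y\rangle}{\|P_S^\perp\mathbf W_l\|^2}.
$$

Except with probability $2e^{-x}$, all tasks satisfy $\|P_S^\perp\mathbf W_l\|^2\ge n/(4\kappa)$ and $\|\mathbf Y\|^2\le2n\mathcal E_k(S)$. We bound the averages of the four terms over the tasks.

- The first is at most $\alpha_l+\mu_n+\epsilon_n$, outside an event of probability $e^{-t}$ that does not depend on $S$.
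- The second is at most $\mu_{n-m}-\mu_n+Ce_*$ except with probability $e^{-x}$, by Lemma B.3 (b).
- The third is at most $8\kappa\mathcal E(S)$.
- Given all $\mathbf X_S$ and $\mathbf W_l$, the fourth is centered Gaussian with variance at most $16\kappa\mathcal E(S)/(nK)$. It is at most $\kappa\mathcal E(S)+8x/(nK)$ except with probability $e^{-x}$.

Also $\mathrm{pen}(m)\le Ce_*$. Hence, except with probability $4p^{3M}e^{-x}+pe^{-t}$, all such $l$ and $S$ satisfy

$$
F_l(S)\le\alpha_l+\epsilon_n+9\kappa\mathcal E(S)+Ce_*.
$$

*(4) Conclusion.* By (14), every available node $l$ receives a score of at most $\alpha_l+\epsilon_n+\gamma/4+C\kappa^2e_*$. Under (7), this verifies (8). Every score returned by Algorithm 1 has the form $F_j(S)$ with $S\subseteq A$, so the induction in Appendix B.1 applies.

The failure probabilities above sum to at most $10p^{3M}e^{-x}+pe^{-t}\le\delta$, and Lemma B.2 adds at most $\delta$. There are at most $p^2$ calls to Algorithm 1. Each has $R$ rounds, at a cost of $O(KnMp)$ per round. ∎

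## F Useful results in existing works

**Fact F.1** ([17, Section 2.4]). Suppose $\log\mathbb Ee^{\lambda Y}\le v\lambda^2/(2(1-b|\lambda|))$ for $|\lambda|<1/b$. We call $v$ the variance factor and $b$ the scale. Each of $Y$ and $-Y$ exceeds $\sqrt{2vx}+bx$ with probability at most $e^{-x}$.

**Fact F.2** (compare [18]). Let $g_i$ be independent standard normals and $w_i$ real numbers. Each of $\pm\sum_iw_i(g_i^2-1)$ exceeds $2\|w\|_2\sqrt x+2\|w\|_\infty x$ with probability at most $e^{-x}$. This follows from Fact F.1, since the cumulant generating function is $\frac12\sum_i\phi(2\lambda w_i)$. In particular,

$$
\Pr[\chi^2_\nu>2\nu+3x]\le e^{-x},\qquad\Pr\big[\chi^2_\nu\notin[\nu/2,2\nu]\big]\le2e^{-\nu/25}.
$$

**Fact F.3** (Anderson [19]). If a random vector $Y$ has a density that is a nonincreasing function of $\|y\|$, then $\|Y+b\|$ stochastically dominates $\|Y\|$ for every fixed $b$.

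**Fact F.4** ([20]). For $m\le n$, the smallest singular value of an $n\times m$ standard Gaussian matrix is at least $\sqrt n-\sqrt m-\sqrt{2x}$ with probability at least $1-e^{-x}$.
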